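# Three Schedules Suffice for Capacitated Vehicle Routing on a Tree with Unknown Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated vehicle routing with splittable demands on a tree with one depot, when the tours must be planned before the edge lengths are known. The planner prepares a few complete schedules and uses the cheapest once the lengths are revealed. For a tree with $n$ vertices, we construct in $O(n\log n)$ time three schedules such that, for all nonnegative lengths, one of them costs at most $4/3$ times the optimum. The best ratios for one and two schedules are $2$ and $3/2$, and any constant ratio below $4/3$ requires $2^{\Omega(n)}$ schedules on some trees. More generally, suppose that vehicles of capacity $c\in[1,2)$ are compared with the optimum for capacity one. Then at most seven schedules achieve the ratio $4/(2+c)$, and any smaller constant again requires exponentially many.

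# 1 Introduction

Let $T=(V,E)$ be a tree with $n$ vertices, rooted at a depot $r$, in which each vertex $v\ne r$ has a demand $D(v)\ge0$. The demands are served by an unlimited fleet of identical vehicles whose tours begin and end at $r$. A demand may be divided among several vehicles. A set of tours that serves all demands within the vehicle capacity is a *schedule*. Given edge lengths $w\ge0$, the problem TREE-CVRP asks for a shortest schedule for vehicles of capacity one. We denote its length by $OPT_w$.

Whether a schedule is feasible does not depend on $w$. This matters when the customers stay the same while travel times change, since a carrier can prepare a few schedules and choose among them each day. We call such a collection a *portfolio*. It has *ratio* $\alpha$ if, for every $w\ge0$, one of its members has length at most $\alpha\cdot OPT_w$. We ask how many schedules are needed for a given ratio.

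For known lengths, TREE-CVRP is well understood. Tour partitioning [1, 9] gives the ratio $2$. Hamaguchi and Katoh [10] obtained $3/2$, using a lower bound $LB$ that counts the vehicles needed on each edge separately. Asano, Katoh and Kawashima [2] improved this to $(\sqrt{41}-1)/4$ and showed that the optimum can be arbitrarily close to $\frac43LB$. Becker [3] then attained $\frac43LB$. Later work left this lower bound behind. Becker and Paul [4] gave an approximation scheme that slightly exceeds the capacity. Mathieu and Zhou [13] gave one that respects it, running in time polynomial in $n$ and the capacity for integer data. The algorithms of [2, 3, 4, 10, 13] all use the lengths to choose their tours.

Preparing several solutions for uncertain costs is the subject of min–max–min optimization [5], which Eufinger et al. [7] applied to vehicle routing. Gupta, Moondra and Singh [8] study the size of approximate portfolios for general classes of objectives. For our question, the best bound we can extract from earlier work comes from Becker's theorem. By linear programming duality, as in [6], and Carathéodory's theorem, it implies that some portfolio of at most $n$ schedules has ratio $4/3$.

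In this paper we show that three schedules suffice, and that the best worst-case ratio for $k$ schedules is exactly $\max\{1+1/k,\,4/3\}$. Any constant ratio below $4/3$ needs exponentially many schedules. Thus $4/3$, which appeared in [2] as the limit of one lower bound, is the limit of every method that prepares subexponentially many schedules in advance.

We also determine what larger vehicles gain. If the portfolio may use capacity $c\in[1,2)$, while $OPT_w$ and $LB$ still refer to capacity one, the threshold is $4/(2+c)$, and at most seven schedules attain it. This is also the exact worst-case ratio of the optimum for capacity $c$ to $LB$. The tight bound of [2, 3] is the case $c=1$, and our proof does not use it.

The main idea is to build all the schedules together, from the leaves upward, and to let them take turns in dividing demands. A demand that has been put on vehicles is never moved again. One inequality records how much the vehicles already loaded have saved, and it replaces the chain structures of [3].

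# 2 Preliminaries

Let $T_v$ be the subtree rooted at $v$. For the edge $e$ joining $v$ to its parent, let $D_e$ be the total demand in $T_v$. A vehicle is best routed by a depth-first traversal of the subtree spanning its customers and $r$, whatever the lengths are. We therefore define a *$c$-schedule* $S$ to be a division of the demands among vehicles in which each vehicle has load at most $c$.

The *traffic* $t_S(e)$ is the number of vehicles that deliver a positive amount in $T_v$. Put

$$cost_w(S)=2\sum_{e\in E}w(e)\,t_S(e),\qquad LB_w=2\sum_{e\in E}w(e)\lceil D_e\rceil .$$

Every $1$-schedule has $t_S(e)\ge\lceil D_e\rceil$, which gives the following bound.

**Lemma 1** ([10]) *$LB_w\le OPT_w$ for every $w\ge0$.*

Fix $c\in[1,2)$ and let

$$\beta=\frac{2-c}{2+c},\qquad \rho=1+\beta=\frac4{2+c},\qquad m=\min\{7,\lceil1/\beta\rceil\}.$$

Then $0<\beta\le1/3$, so $1-\beta\ge2\beta$ and $m\ge3$. Also $\rho c/2=1-\beta$.

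We shall construct schedules $S_1,\dots,S_m$ with *weights*

$$p_1=\dots=p_{m-1}=\beta,\qquad p_m=1-(m-1)\beta>0 .$$

If $\beta\ge1/7$, then $p_m\le\beta$. Averages over the schedules always use these weights. For $c=1$ there are three schedules, each of weight $1/3$.

The *excess* of a load $x$ is

$$g(x)=\rho\,(x-c/2)=\rho x-(1-\beta).$$

It may be negative. We often use the identity $g(1-\sigma)=2\beta-\rho\sigma$.

# 3 Grouping Operations

The algorithm keeps the demand of the current subtree partitioned into *groups*. A group $G$ has a total demand $D(G)$, an integer *rank* $K(G)$, and a *slack* $\sigma(G)=K(G)-D(G)$.

A group is *loaded* if, in each of the $m$ schedules, its demand has been placed on vehicles that so far carry nothing else. We then write $N(G)$ for the average number of these vehicles, counting empty ones as well. There are three kinds of groups.

- A **closed group** is loaded and satisfies $D(G)\ge K(G)$ and $N(G)\le\rho K(G)$.

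- A **parcel** is not loaded, has rank $1$, and satisfies $0<D(G)\le1$. Its *size* is $x(G)=D(G)=1-\sigma(G)$. By convention $N(G)=1$, so that
$$N(G)=\rho D(G)-g(x(G))+\beta. \tag{1}$$

- A **bundle** is loaded and has a *size* $x(G)$. In each schedule, one of its vehicles is *marked* and has load at most $x(G)$. We require
$$0\le\sigma(G)<1-c/2,\qquad c/2\le x(G)\le1-\sigma(G), \tag{2}$$
$$N(G)\le\rho D(G)-g(x(G)). \tag{3}$$

Parcels and bundles are called *open*. Note that a bundle satisfies $N(G)\le\rho D(G)\le\rho K(G)$.

We use three operations. The first two adapt reforming operations of [2] and the unite and slide operations of [3].

The first operation $O_1$ introduces the demand of a vertex $v$. In every schedule, $\lfloor D(v)\rfloor$ vehicles take one unit each. They form a closed group of rank $\lfloor D(v)\rfloor$. Any remaining demand becomes a parcel.

The second operation $O_2$ applies to a parcel $P$ and another open group $G$ with $x(P)+x(G)\le c$. It replaces them by their union, with rank $K(G)$.

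- Suppose that $G$ is a parcel. If $D(P)\le\sigma(G)$, the union is a parcel. Otherwise we put the union on one vehicle in each schedule, and it is closed.
- Suppose that $G$ is a bundle. We add $P$ to the marked vehicle in each schedule. If $D(P)\le\sigma(G)$, the union is a bundle of size $x(G)+x(P)$, since (2) is preserved and neither side of (3) changes. Otherwise the demand of the union exceeds its rank, and it is closed.

The third operation $O_3$ applies when $O_2$ does not and the slacks of the open groups sum to at least $1$. Choose an inclusion-minimal family of open groups with total slack at least $1$. Number its members $1,\dots,j$ by nondecreasing size. Write $K_i,\sigma_i,x_i$ for their ranks, slacks and sizes, and put $g_i=g(x_i)$. For $U\subseteq\{1,\dots,j\}$, let $g(U)=\sum_{i\in U}g_i$, and let $\ell(U)$ be the number of parcels in $U$. Let $\ell$ be the number of parcels in the whole family.

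The operation will turn the family into one bundle of rank $\sum_iK_i-1$, and hence of slack $\sigma=\sum_i\sigma_i-1\ge0$.

**Lemma 2** *We have $j\ge3$, and $x_i+x_{i'}\ge c$ for $i\ne i'$. In particular, $g_1+g_2\ge0$, and $g_i\ge0$ for $i\ge2$. Moreover,*

$$\sigma<\min_i\sigma_i<1-c/2,\qquad \sum_ix_i\le j-1-\sigma .$$

Proof. A pair containing a parcel has $x_i+x_{i'}>c$, because $O_2$ does not apply. Hence $\sigma_i+\sigma_{i'}<2-c$. A pair of bundles has $x_i+x_{i'}\ge c$ and $\sigma_i+\sigma_{i'}<2-c$ by (2). Since $2-c\le1$ and each slack is less than $1$, we get $j\ge3$ and $\min_i\sigma_i<1-c/2$. Minimality gives $\sigma<\sigma_i$ for every $i$. The last inequality is the sum of the inequalities $x_i\le1-\sigma_i$. □

We say that a set $U$ of $q$ groups *fits* if $\sum_{i\in U}x_i\le(q-1)c$. Equivalently,

$$g(U)\le(q-2)(1-\beta).$$

The whole family fits, by Lemma 2.

By default, each parcel of the family receives a vehicle of its own. The next lemma describes a *merge*, which saves one vehicle in one schedule. For three parcels it is the strategy for p-nodes in [2]. With a bundle at one end, it resembles a step of the cascade in [3].

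**Lemma 3** *Let $U=(A_1,\dots,A_q)$, with $q\in\{3,4,5\}$, be a list of distinct groups of the family that fits. Suppose that its inner members $A_2,\dots,A_{q-1}$ are parcels. If $q=5$, suppose also that $\{A_1,A_2,A_3\}$ does not fit. Then in any one schedule these groups can be loaded with one vehicle fewer than by default, so that:*

*(a) no loaded demand is moved, and only the inner parcels are divided, each between at most two vehicles;*

*(b) some marked or new vehicle has load at most $\sum_{A\in U}x(A)-(q-2)c$, that is, excess at most $g(U)-(q-3)(1-\beta)$.*

Proof. Put $y_i=x(A_i)$. Each end of the list has a vehicle of load at most its size: the marked vehicle of a bundle, or a new vehicle carrying a parcel. Add $c-y_1$ units of $A_2$ to the vehicle of $A_1$. This is possible because $y_1\le c\le y_1+y_2$.

If $q=3$, add the rest of $A_2$ to the vehicle of $A_3$.

If $q\ge4$, also add $c-y_q$ units of $A_{q-1}$ to the vehicle of $A_q$. For $q=4$, put the two remainders on one new vehicle. For $q=5$, put the remainder of $A_2$ and $2c-y_1-y_2$ units of $A_3$ on a new vehicle. This amount lies in $[0,y_3]$ and fills the vehicle exactly. Then put what is left of $A_3$ and $A_4$ on another new vehicle.

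In each case the last vehicle mentioned has load at most $\sum_iy_i-(q-2)c\le c$. The $q-2$ inner parcels have used only $q-3$ additional vehicles. □

A *plan* specifies, for each schedule, a possibly empty set of merges on disjoint lists. We require two conditions.

**(P1)** Each parcel is an inner member in at most one schedule, and that schedule has weight at most $\beta$.

**(P2)** In a schedule with two or more merges, some group of the family takes part in none of them.

Operation $O_3$ carries out a plan, treating the other parcels by default. In each schedule it then marks the least loaded of the previously marked and new vehicles of the family. The size $x^*$ of the union is the maximum of $c/2$ and the loads of these $m$ vehicles.

Let $g^*=g(x^*)$, let $\pi$ be the average number of merges, and put

$$\Delta=\ell\beta+g^*-\sum_{i=1}^jg_i .$$

Call group $i$ *light* if $g_i<\beta$.

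**Lemma 4** *If $\pi\ge\Delta$, the union is a bundle. Furthermore, every plan satisfies*

$$\Delta\le1-(\ell-3)\beta, \tag{4}$$

*and, for every set $U$ containing all light groups,*

$$\Delta\le\ell(U)\beta+g^*-g(U). \tag{5}$$

Proof. Consider one schedule. If some group $i$ takes part in no merge, it has a marked or new vehicle of load at most $x_i\le1-\sigma_i<1-\sigma$. Otherwise, by (P2), a single merge contains all $j$ groups. Lemmas 2 and 3 then give a vehicle of load at most $j-1-\sigma-(j-2)c\le1-\sigma$. Since $\sigma<1-c/2$, we conclude that $x^*\le1-\sigma$ and that (2) holds.

Let $D$ be the demand of the union. By (1) and (3), its average number of vehicles is at most

$$\rho D-\sum_ig_i+\ell\beta-\pi=\rho D-g^*+(\Delta-\pi).$$

Thus (3) holds when $\pi\ge\Delta$.

A parcel has $g_i=2\beta-\rho\sigma_i$, and a bundle has $g_i\ge0$ and $\sigma_i\ge0$. Hence $\sum_ig_i\ge2\beta\ell-\rho(1+\sigma)$. Together with $g^*\le2\beta-\rho\sigma$, this gives $\Delta\le\rho+2\beta-\ell\beta$, which is (4).

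Finally, (5) holds because every group outside $U$ has $g_i\ge\beta$. □

# 4 Approximation Algorithm

The algorithm visits the vertices $v\ne r$ from the leaves upward. At $v$ it collects the groups left by the children of $v$ and applies $O_1$. It then applies $O_2$ and $O_3$, with priority to $O_2$, until neither applies. At the root, each remaining parcel receives its own vehicle in every schedule. The lengths are never consulted. The plans used by $O_3$ are given after the theorem.

**Theorem 1** *Let $1\le c<2$. For any tree and demands, the algorithm produces $m\le7$ $c$-schedules such that*

$$\sum_{s=1}^mp_s\,t_{S_s}(e)\le\frac4{2+c}\lceil D_e\rceil\qquad\text{for every }e\in E. \tag{6}$$

*Consequently, for every $w\ge0$, one of them costs at most $\frac4{2+c}LB_w\le\frac4{2+c}OPT_w$. For $c=1$ there are three schedules, and*

$$t_{S_1}(e)+t_{S_2}(e)+t_{S_3}(e)\le4\lceil D_e\rceil\qquad\text{for every }e\in E.$$

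*The running time is $O(n\log n)$, if arithmetic and rounding take unit time and the identical tours made by $O_1$ are stored with a multiplicity.*

Proof. Lemmas 5 through 7 below show that $O_3$ always has a plan with $\pi\ge\Delta$. By induction on the number of operations, every group is therefore a closed group, a parcel or a bundle.

Let $e$ join $v$ to its parent, and consider the groups present when the work at $v$ ends. They partition the demand of $T_v$. The closed groups have nonpositive slack, and the open groups have total slack less than $1$. Thus $\sum_GK(G)<D_e+1$. Since ranks are integers,

$$\sum_GK(G)\le\lceil D_e\rceil .$$

It suffices to show that, in the final schedules, the demand of each such group $G$ lies on at most $\rho K(G)$ vehicles on average.

For a closed group or a bundle, this holds because $N(G)\le\rho K(G)$ and loaded demand is never moved. A parcel may first become part of larger parcels. The last of these is either loaded whole, by $O_2$ or at the root, or is used by $O_3$. In the latter case, (P1) and Lemma 3(a) show that it lies on at most $1+\beta=\rho$ vehicles on average. This proves (6). Multiplying (6) by $2w(e)$ and summing bounds the average cost by $\rho LB_w$, and Lemma 1 applies.

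For the running time, $O_1$ creates fewer than $n$ open groups. Every other operation replaces at least two open groups by at most one. These operations therefore consume at most $2n$ groups in total. We keep the open groups in mergeable heaps, with parcels and bundles each ordered by size and all open groups ordered by slack. We also maintain their total slack.

To test $O_2$, we compare the smallest parcel with the smallest other open group. To find a minimal family for $O_3$, we extract groups by decreasing slack until the sum reaches $1$. The plans below take $O(j)$ time after sorting. Each parcel is stored as a list of customers, which is scanned only when the parcel is loaded. The total time is $O(n\log n)$. □

It remains to find the plans. Let $a$ be the number of light groups, so that these are groups $1,\dots,a$. Put $W=\{1,\dots,\max(3,a)\}$. There are three cases.

**Case 1:** $\{1,2,i\}$ fits for every $i\in W$ with $i\ge3$.

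**Case 2:** Case 1 fails and $a\ge4$.

**Case 3:** Case 1 fails and $a\le3$.

**Case 1.** For each parcel $i\in W$, let $M_i$ be a merge of three groups with $i$ as its inner member. It uses the groups $\{1,2,3\}$ if $i\le3$, and $\{1,2,i\}$ otherwise.

**Subcase 1A:** $\beta\ge1/7$ or $|W|\le6$.

Assign the merges $M_i$ to $S_1,S_2,\dots$, one to each schedule, until the merges or the schedules run out. If $\ell(W)<m$, only schedules of weight $\beta$ are used, and $\pi=\ell(W)\beta$.

If $\ell(W)\ge m$, then $\pi=1$ and $\ell\ge3$. Here $\beta\ge1/7$, since otherwise $m=7>|W|$. Thus $p_m\le\beta$. In both situations (P1) and (P2) hold.

**Subcase 1B:** $\beta<1/7$ and $|W|\ge7$.

All groups in $W$ are light, and any three of them fit because $3\beta<1-\beta$. Partition $W$ into an initial segment $W_0$ of four, five or six groups, followed by triples. Assign the merges $M_i$ for the parcels of $W_0$ to distinct schedules among $S_1,\dots,S_6$. In each triple, make each parcel in turn the inner member of a merge of that triple, using distinct schedules among $S_1,S_2,S_3$.

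Then (P1) holds and $\pi=\ell(W)\beta$. Every schedule leaves some group of $W_0$ out of all merges, so (P2) holds.

In both subcases, each schedule either merges $\{1,2,3\}$ or leaves group $3$ out of all merges. Lemma 2 gives $0\le g_3\le g_1+g_2+g_3$. Hence

$$g^*\le g_1+g_2+g_3\le g(W),$$

and (5) gives $\Delta\le\ell(W)\beta$. This suffices when $\pi=\ell(W)\beta$. Otherwise $\pi=1$ and $\ell\ge3$, and (4) gives $\Delta\le\pi$.

**Lemma 5** *In Case 1 there is a plan with $\pi\ge\Delta$.*

**Case 2.** Here $W$ is the set of light groups, and some $i\in W$ with $i\ge3$ satisfies

$$g_1+g_2+g_i>1-\beta .$$

Each term is less than $\beta$. It follows that $\beta>1/4$ and $g_1>1-3\beta\ge0$. Any four light groups fit, since $4\beta\le2(1-\beta)$. We use the following plan.

- If $\ell(W)\le2$, make no merge.
- If $\ell(W)=3$, merge the three light parcels and one light bundle in $S_1$, with the bundle at an end.
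- If $\ell(W)\ge4$, choose four light parcels. Merge them in $S_1$ with two of them as inner members, and in $S_2$ with the other two as inner members.

Conditions (P1) and (P2) hold, and $\pi$ is $0$, $\beta$ and $2\beta$, respectively.

Let $\Gamma$ be the sum of the four largest excesses in $W$. All excesses are positive, so $\Gamma\le g(W)$. Adding a fourth light group to $\{1,2,i\}$ shows that $\Gamma>1-\beta+g_1$.

A schedule with a merge has a marked or new vehicle of excess at most $\Gamma-(1-\beta)$. A schedule without a merge has one of excess at most $g_1$, and $0<g_1<\Gamma-(1-\beta)$. Therefore $g^*\le\Gamma-(1-\beta)$, and (5) gives

$$\Delta\le\ell(W)\beta-(1-\beta)\le(\ell(W)-2)\beta .$$

This is at most $\pi$ when $\ell(W)\le4$. When $\ell(W)\ge5$, inequality (4) gives $\Delta\le1-2\beta<2\beta=\pi$.

**Lemma 6** *In Case 2 there is a plan with $\pi\ge\Delta$.*

**Case 3.** Here $\{1,2,3\}$ does not fit, but the whole family does. Let $q\ge4$ be least such that $U=\{1,\dots,q\}$ fits. The set $U$ contains all light groups. We use the following plan.

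- If $q=4$ and $\ell(U)=4$, merge $U$ in $S_1$ and in $S_2$, with complementary pairs of inner members.
- If $q=4$ and $\ell(U)=3$, merge $U$ in $S_1$, with the bundle at an end.
- If $q=5$ and $\ell(U)=5$, merge $U$ in $S_1$, in the order $1,\dots,5$.
- Otherwise make no merge.

Lemma 3 applies to these merges, and (P1) and (P2) hold. In all four situations,

$$\pi=\beta\max\{0,\ \ell(U)-2q+6\}.$$

Since $\{1,\dots,q-1\}$ does not fit,

$$g(U)-(q-3)(1-\beta)>g_q\ge\max\{0,g_1\}.$$

Lemma 3(b) handles the schedules with a merge, and group $1$ handles the others. Thus $g^*\le g(U)-(q-3)(1-\beta)$. By (5),

$$\Delta\le\ell(U)\beta-(q-3)(1-\beta)\le(\ell(U)-2q+6)\beta\le\pi .$$

**Lemma 7** *In Case 3 there is a plan with $\pi\ge\Delta$.*

This completes the proof of Theorem 1.

# 5 Lower Bound

We now show that the ratio of Theorem 1 cannot be improved by a portfolio of subexponential size, even against the true optimum. The building block is the example of [2] with rescaled demands.

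For an integer $h\ge2$, put $K=\lfloor hc/2\rfloor+1$, so that $K\le h<2K$. A *broom* consists of an edge $(r,z)$, called its *stem*, and $h$ leaves adjacent to $z$. Each leaf has demand $K/h\in(c/2,1]$, and $z$ has demand zero. Let $T(h,M)$ consist of $M$ brooms sharing only the root. It has $n=M(h+1)+1$ vertices.

No vehicle of capacity $c$ can serve two leaves completely. This gives the first of two facts.

**Fact 1:** Suppose that, in a $c$-schedule, exactly $b$ leaf edges of a broom have traffic one. Then its stem has traffic at least $b$, and its other $h-b$ leaf edges have traffic at least two.

A *selection* chooses one edge $e$ in each broom and gives it length $1/(2\lceil D_e\rceil)$. All other edges have length zero. If the chosen edge of a broom is its stem, we can serve the broom with $K$ full vehicles of capacity one. Otherwise we can use one vehicle per leaf. Either way the broom costs $1$, and Lemma 1 shows that this is optimal.

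**Fact 2:** Under a selection, $OPT_w=M$, and $cost_w(S)$ is the sum of $t_S(e)/\lceil D_e\rceil$ over the chosen edges.

**Theorem 2** *Let $1\le c<2$, $0<\varepsilon\le1$ and $h=\lceil2/\varepsilon\rceil$.*

*(i) On one broom with unit lengths, every $c$-schedule costs at least $\left(\frac4{2+c}-\varepsilon\right)LB_w$.*

*(ii) For every portfolio of fewer than $\exp(\varepsilon^3(n-1)/32)$ $c$-schedules on $T(h,M)$, there are lengths $w\ge0$ under which every member costs more than $\left(\frac4{2+c}-\varepsilon\right)OPT_w$.*

Proof. We have

$$\frac{2h}{K+h}\ge\frac4{2+c+2/h}\ge\rho-\frac8{9h}\ge\rho-\frac\varepsilon2. \tag{7}$$

By Fact 1, the total traffic in a broom is at least $b+b+2(h-b)=2h$. On the other hand, $\sum_e\lceil D_e\rceil=K+h$ over its edges. This proves (i).

For (ii), make a random selection. Independently in each broom, choose the edge $e$ with probability $\lceil D_e\rceil/(K+h)$. Fix a $c$-schedule $S$. For the edge $e$ chosen in the $i$-th broom, put

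$$Y_i=\min\{2,\ t_S(e)/\lceil D_e\rceil\}.$$

Since $b\le h<2K$, Fact 1 and (7) give

$$\mathbb E\,Y_i\ge\frac{b+b+2(h-b)}{K+h}\ge\rho-\frac\varepsilon2 .$$

Hoeffding's inequality [11] states that a sum of $M$ independent variables with values in $[0,2]$ falls at least $\delta M$ below its mean with probability at most $\exp(-\delta^2M/2)$. By Fact 2,

$$\Pr\big[cost_w(S)\le(\rho-\varepsilon)OPT_w\big]\le\exp(-\varepsilon^2M/8)\le\exp(-\varepsilon^3(n-1)/32),$$

where the last step uses $h+1\le4/\varepsilon$. A union bound over the portfolio gives the required selection. □

For capacity one we can now settle every fixed portfolio size.

**Theorem 3** *Let $c=1$ and $k\ge1$. The least $\alpha$ such that every tree with demands has a portfolio of at most $k$ schedules with ratio $\alpha$ is $\max\{1+1/k,\ 4/3\}$.*

Proof. Theorem 2, with $M$ large, gives $\alpha\ge4/3$.

To show $\alpha\ge1+1/k$, consider $k$ schedules on $T(h,k)$. By Fact 1, in the $i$-th broom the $i$-th schedule has either a leaf edge of traffic at least $2$ or a stem of traffic at least $h$. Select such an edge for each $i$. It contributes at least $h/K$ to the cost of the $i$-th schedule, and every other selected edge contributes at least $1$. Each schedule thus costs at least $k-1+h/K$, while $OPT_w=k$. As $h$ grows, $h/K$ tends to $2$.

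For $k\ge3$, Theorem 1 gives the matching upper bound. For $k=1,2$ we use two classical constructions. Edges with $D_e=0$ have no traffic and may be ignored.

The first schedule $S$ is tour partitioning [1, 9]. Lay the demands on a line in depth-first order and cut the line into unit intervals, one for each vehicle. The demand below $e$ forms an interval of length $D_e$. Hence

$$t_S(e)\le\lceil D_e\rceil+1\le2\lceil D_e\rceil,$$

which settles $k=1$.

The second schedule $S'$ is a bottom-up packing in the manner of [12]. Cut each demand into unit loads and a remainder, each on its own vehicle. At each vertex $v$, from the leaves upward, unite two vehicles serving $T_v$ as long as some two have total load at most $1$. If $N\ge2$ vehicles remain below the edge $e$ above $v$, any two of them carry more than $1$, so $N<2D_e$. Later unions do not increase the traffic. Hence $t_{S'}(e)\le2\lceil D_e\rceil-1$, and

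$$t_S(e)+t_{S'}(e)\le3\lceil D_e\rceil .$$

By Lemma 1, the portfolio $\{S,S'\}$ has ratio $3/2$. □

# 6 Conclusions

For splittable demands on a tree with one depot, one, two and three schedules prepared without the edge lengths achieve the ratios $2$, $3/2$ and $4/3$. Each is best possible, and any further constant improvement requires exponentially many schedules. With capacity $c\in[1,2)$, measured against the optimum for capacity one, the threshold is $4/(2+c)$, and at most seven schedules reach it.

Two questions remain. We have not determined the least number of schedules that reaches the threshold when $c>1$. It would also be interesting to find the exact threshold for integer demands and a fixed integer capacity.
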